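\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf 1}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\flip}{\text{flip}}
\newcommand{\Ropp}{R_{\mathrm{opp}}}

\title{How Often Can Quantization Flip a Comparison in Vector Search?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Among 1{,}000 candidates at unit spacing, let a code disturb 2\% of the pairwise comparisons, each by at most ten units. The close-call bound of Xiao and Cao allows about 2\% of the comparisons to flip, yet no such code flips more than 0.081\%. Comparison errors add along paths, so a code cannot spend its errors on close calls alone. We turn this into a detour bound that contains the close-call bound and assumes nothing about how errors depend on margins. On every finite workload, a semidefinite program gives the worst flip rate at a given mean squared comparison error, up to a logarithmic factor. For nearest-vs-rest comparisons among $M$ sampled candidates, we determine the worst flip probability up to absolute constants, for every $M$, every per-query error tail, and every quasi-concave near-tie profile. With linear near-tie probability and root-mean-square error $r$ per query, it has order $\min\{r^{2/3},\,r^{4/5}+\sqrt M\,r\}$. The close-call bound gives $r^{2/3}$.
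\end{abstract}

% ============================================================
\section{Introduction}
\label{sec:intro}

A vector index built on a low-bit code makes a wrong decision when the code reverses a comparison of two distances. The main theorem of \citet{xiao2026} bounds the probability of such a flip by the probability of a small exact margin plus the probability of a large comparison error. Consider 1{,}000 candidates at distances $1,2,\ldots,1000$ from a query, compared in uniformly random pairs. Suppose that the comparison error never exceeds 10 and is nonzero on at most 2\% of the pairs. Since 1.99\% of the pairs have margin at most 10, their bound certifies a flip rate of about 2\% from these data.

The true rate is far smaller. If a pair $\{x,y\}$ flips, then for each of the 998 other candidates $z$, one of $\{x,z\}$ and $\{y,z\}$ has a nonzero error. A given pair is reached in this way from at most 40 pairs with margin at most 10. The flip rate is therefore at most $2\%\times40/998<0.081\%$. We call the route through $z$ a \emph{detour}.

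The close-call bound treats the margin and the error as two arbitrary random variables, and for arbitrary random variables it is best possible \citep{makarov1982,ruschendorf1982}. The errors of a search are differences of distance errors, and each distance can enter many comparisons. Three questions measure what this structure is worth.
\begin{enumerate}
\setlength{\itemsep}{2pt}
\item \textbf{Can a code aim its errors at close calls?} (Section~\ref{sec:detour}) Only to the extent that the detours of close calls crowd onto the same comparisons (Theorem~\ref{thm:detour}). Given the mean squared comparison error, a semidefinite program finds the worst case of any finite workload up to a logarithm (Theorem~\ref{thm:sdp}).
\item \textbf{When does the nearest candidate lose a comparison?} (Section~\ref{sec:sampled}) Among $M$ sampled candidates, an error whose size corresponds to close-call probability $h$ need only be counted with weight $O(\sqrt h+Mh)$. The close-call bound counts it with weight one (Theorem~\ref{thm:sqrt}).
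\item \textbf{How large is the worst case?} (Section~\ref{sec:worst}) One explicit formula in the near-tie profile, the error tail, and $M$ gives it up to absolute constants (Theorem~\ref{thm:worst}).
\end{enumerate}

\noindent\emph{Contributions.}
\begin{itemize}
\setlength{\itemsep}{2pt}
\item A bound for arbitrary decision populations that has Theorem~1 of \citet{xiao2026} as a special case, and a condition on the exact distances alone that removes the logarithm from their sub-Gaussian rate.
\item A nearly optimal second-moment bound for every finite workload of ranking, pruning, and stopping decisions.
\item Matching upper and lower bounds for nearest-vs-rest comparisons. For fixed $M$, near-tie exponent $\beta$, and a per-query error of size $r$ in $L^p$ with $p>\beta$, the rate improves from $r^{\beta p/(\beta+p)}$ to the optimal $r^{2\beta p/(\beta+2p)}$.
\end{itemize}

The paper is theoretical. Its lower bounds range over all error patterns that meet the stated constraints, so they concern what these constraints can certify and not the behaviour of a particular quantizer.

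% ============================================================
\section{Setting}
\label{sec:setting}

We use the notation of \citet{xiao2026}, with quantized scores divided by their calibration scale $c_Q$.

\subsection{Decisions and Comparison Errors}

A comparison has an exact score $\Psi$ and a quantized score $\Psi+R$, and it \emph{flips} when the two select different actions. Write $\xi$ for the calibrated error of a single distance. Ranking and stopping comparisons have $\Psi=d(q,y)-d(q,x)$ and $R=\xi_y-\xi_x$. Pruning comparisons have $\Psi=d(t,c)-\alpha\,d(s,c)$ and $R=\xi_{tc}-\alpha\,\xi_{sc}$. The \emph{margin} is $\Gamma=|\Psi|$, and the \emph{opposing error} is $\Ropp=-\sign(\Psi)R$, with $\sign(0)=0$. We use only the inclusions
\begin{equation}
\{0<\Gamma<\Ropp\}\subseteq\{\flip\}\subseteq\{\Gamma\le\Ropp\},
\label{eq:flip}
\end{equation}
which hold under every tie rule. The \emph{close-call bound} \citep[Theorem~1]{xiao2026} states that, for every $\tau>0$,
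\begin{equation}
\Pp(\flip)\le\Pp(\Gamma\le\tau)+\Pp(\Ropp\ge\tau)\le\Pp(\Gamma\le\tau)+\Pp(|R|\ge\tau).
\label{eq:xc}
\end{equation}

\subsection{Decision Populations}
\label{sec:populations}

A \emph{decision population} is the law $\pi$ of a random comparison $e$. It includes any randomness of the code, so that $\Gamma$ and $R$ are functions of $e$.

Sections~\ref{sec:sampled} and~\ref{sec:worst} study \emph{$M$-candidate populations}, where $M\ge2$. First a \emph{context} $\omega$ is drawn, which contains the query and the seed of the code. Given $\omega$, we draw $M$ i.i.d.\ candidates. Each has an exact distance and a distance error, and their joint law is arbitrary. The nearest candidate, with ties broken at random, is compared with a uniformly chosen other candidate. We write
\[
H_\omega(s)=\Pp(\Gamma\le s\mid\omega).
\]
The case $M=2$ is a random pair. The general case models the nearest-vs-rest protocol, which Xiao and Cao run with $M=32$. Indeed, suppose that the database is an i.i.d.\ sample, independent of the query and the code, and that distances have no atoms. Put the $(M+1)$st smallest distance into the context. The $M$ nearest neighbours, in random order, are then conditionally i.i.d.

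% ============================================================
\section{Can a Code Aim Its Errors at Close Calls?}
\label{sec:detour}

An error on a close call forces an error somewhere on each of its detours, and the forced errors also appear in the tail of $R$.

\subsection{Detours and Loads}

A \emph{detour of length $k$} consists of random comparisons $e_1,\ldots,e_k$, called \emph{legs}, drawn jointly with $e\sim\pi$ so that $|R(e)|\le\sum_i|R(e_i)|$. For example, any chain of ranking comparisons that joins the two candidates of $e$ is a detour, whatever the code. A \emph{load bound} is a bounded measurable function $\kappa(f,s)\ge0$, nondecreasing and right-continuous in $s$, such that
\begin{equation}
\sum_{i=1}^k\Pp\bigl(e_i\in A,\ \Gamma(e)\le s\bigr)\le\int_A\kappa(f,s)\,\pi(df)
\qquad\text{for all measurable $A$ and all $s\ge0$}.
\label{eq:load}
\end{equation}
It limits how heavily the close calls at scale $s$ use the comparison $f$. When detours are chosen without looking at the errors, a load bound can be computed before a code is chosen.

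\begin{theorem}[Detour bound]
\label{thm:detour}
Take any decision population and any detour of length $k$ with load bound $\kappa$. Let $0\le\tau\le\sigma\le\infty$ and $\rho=\min\{k|R|,\sigma\}$. Then
\begin{equation}
\Pp(\flip)\le\Pp(\Gamma\le\tau)+\E\bigl[\kappa(e,\rho);\ \rho>\tau\bigr]+\Pp(\Ropp>\sigma).
\label{eq:detour}
\end{equation}
\end{theorem}

\begin{proof}
By~\eqref{eq:flip}, a flip outside the first and last events has $\tau<\Gamma(e)\le\min\{|R(e)|,\sigma\}$. Some leg satisfies $k|R(e_i)|\ge|R(e)|$, and hence $\tau<\Gamma(e)\le\rho(e_i)$. Fix $\varepsilon>0$. Apply~\eqref{eq:load} to $A=\{\rho>\tau,\ (j-1)\varepsilon<\rho\le j\varepsilon\}$ with $s=j\varepsilon$, and sum over $j\ge1$. This gives
\[
\sum_i\Pp\bigl(\tau<\Gamma(e)\le\rho(e_i)\bigr)\le\E\bigl[\kappa(e,\rho+\varepsilon);\ \rho>\tau\bigr].
\]
Let $\varepsilon\downarrow0$ and use dominated convergence.
\end{proof}

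Every population has the trivial detour $e_1=e$, with $\kappa=1$. At $\sigma=\tau$ the middle term vanishes and~\eqref{eq:detour} implies~\eqref{eq:xc}, so the optimized detour bound is never weaker. The example of Section~\ref{sec:intro} uses $k=2$, $\tau=0$, $\sigma=10$, and $\kappa(f,10)=40/998$.

When $\Pp(\Gamma\le s)=O(s^\beta)$ and $R$ is sub-Gaussian with scale $r$, Corollary~2 of \citet{xiao2026} gives the rate $r^\beta[\log(1/r)]^{\beta/2}$. They note that the logarithm disappears if the error tail is controlled conditionally on the margin, which is a condition on the code. A condition on the load has the same effect for all codes at once.

\begin{corollary}[Rate without the logarithm]
\label{cor:nolog}
If $\kappa(f,s)\le K(f)s^\beta$ for some $\beta>0$, then $\Pp(\flip)\le k^\beta\,\E[K|R|^\beta]$. In particular, if $\E K^2<\infty$ and $\Pp(|R|\ge z)\le2\exp(-z^2/2r^2)$ for all $z>0$, then $\Pp(\flip)=O(r^\beta)$.
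\end{corollary}

\begin{proof}
Taking $s=0$ in~\eqref{eq:load} shows that $\Pp(\Gamma=0)=0$. Use $\tau=0$ and $\sigma=\infty$ in~\eqref{eq:detour}, and then the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Finite Workloads with a Given Error Scale}

For second moments, all linear relations between the errors can be used together. Let $e$ range over a finite workload with fixed margins $\Gamma_e>0$, and suppose that $R=\langle a_e,\xi\rangle$ for known vectors $a_e$. This covers ranking, pruning, and stopping, with $\xi$ the vector of distance errors. For inner-product scoring against unquantized queries, $\xi$ can instead list the reconstruction residuals of the stored vectors.

Let $W(r)$ be the supremum of $\Pp(\flip)$ over all random vectors $\xi$, independent of $e$, with $\E R^2\le r^2$. For weights $c_e\in[0,1]$, let $\Lambda(c)$ be the least $\Lambda\ge0$ such that $\E[c_e\Gamma_e^{-2}a_ea_e^\top]\preceq\Lambda\,\E[a_ea_e^\top]$. The following quantity is the value of a semidefinite program in $(c,\Lambda)$:
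\[
U(r)=\min_c\bigl\{\E(1-c_e)+r^2\Lambda(c)\bigr\}.
\]
The choice $c_e=\one\{\Gamma_e>\tau\}$ shows that $U(r)\le\Pp(\Gamma\le\tau)+r^2/\tau^2$, which is what~\eqref{eq:xc} gives from a second moment.

\begin{theorem}[Worst case of a finite workload]
\label{thm:sdp}
For every finite workload and every $r>0$, with $0\ln(1/0)=0$,
\[
W(r)\le U(r)\le W(r)\bigl[1+7\ln(1/W(r))\bigr].
\]
\end{theorem}

\begin{proof}
The first inequality follows by taking expectations in $\one\{\flip\}\le1-c_e+c_eR^2/\Gamma_e^2$. For the second, work in the span of the vectors $a_e$ that have positive probability. The set $\mathcal S=\{\Sigma\succeq0:\E[a_e^\top\Sigma a_e]\le r^2\}$ is then compact and convex. With $y_e=a_e^\top\Sigma a_e/\Gamma_e^2$, we have $r^2\Lambda(c)=\max_{\Sigma\in\mathcal S}\E[c_ey_e]$. The minimax theorem gives
\[
U(r)=\max_{\Sigma\in\mathcal S}\min_c\E[1-c_e+c_ey_e]=\max_{\Sigma\in\mathcal S}\E\min\{1,y_e\}.
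\]
Fix a maximizer $\Sigma$ and $t\in(0,1]$. With probability $t$ draw $\xi\sim\mathcal N(0,\Sigma/t)$, and otherwise put $\xi=0$. Then $\E R^2\le r^2$. A standard normal variable exceeds one with probability greater than $1/7$, so each comparison with $y_e\ge t$ flips with probability at least $t/7$. Hence $\Pp(y_e\ge t)\le7W(r)/t$, and
\[
U(r)=\int_0^1\Pp(y_e\ge t)\,dt\le W(r)+\int_{W(r)}^1\frac{7W(r)}{t}\,dt.\qedhere
\]
\end{proof}

% ============================================================
\section{When Does the Nearest Candidate Lose a Comparison?}
\label{sec:sampled}

Sampled candidates always admit a detour whose load is controlled by the close-call probability itself.

\begin{theorem}[Square-root bound]
\label{thm:sqrt}
Take any $M$-candidate population. Let $0\le\tau\le\sigma\le\infty$ and $\rho=\min\{2|R|,\sigma\}$. Then
\begin{equation}
\Pp(\flip)\le\Pp(\Gamma\le\tau)
+\E\Bigl[24\sqrt{H_\omega(\rho)}+8MH_\omega(\rho);\ \rho>\tau\Bigr]
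+\Pp(\Ropp>\sigma).
\label{eq:sqrt}
\end{equation}
For $M=2$, the weight in the middle term can be replaced by $\sqrt{8H_\omega(\rho)}$.
\end{theorem}

The proof is in Appendix~\ref{app:sampled}. For $M=2$, the detour passes through an independent third candidate. The load on a pair is then the probability mass near its two distances. A window of width $s$ and mass $a$ produces close calls with probability at least $a^2$, so $a\le\sqrt{H_\omega(s)}$. For larger $M$, the nearest candidate and the others have different laws, and the third candidate must be drawn with a bias.

In a fixed context,~\eqref{eq:sqrt} uses the same marginal laws as~\eqref{eq:xc}. It assumes no smoothness of the distance law and no independence between distances and errors. If the distances do have a density at most $D$ in every context, the same detour has load at most $4MDs$, and Corollary~\ref{cor:nolog} gives $\Pp(\flip)\le8MD\,\E|R|$.

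% ============================================================
\section{How Large Is the Worst Case?}
\label{sec:worst}

A refinement of the square-root term gives a bound that is attained, up to absolute constants, for every error tail.

\subsection{A Formula for the Worst Case}

A \emph{near-tie profile} is a continuous nondecreasing function $H:[0,\infty)\to[0,1]$ such that $H(0)=0$, the ratio $H(s)/s$ is nonincreasing, and $H(s_1)=1$ for some finite $s_1$. An \emph{error envelope} is any random variable $Z\ge0$. Let $W_M(H,Z)$ be the supremum of $\Pp(\flip)$ over all $M$-candidate populations with
\begin{equation}
\Pp(\Gamma\le s)\le H(s),\qquad\Pp(|R|>s\mid\omega)\le\Pp(Z>s)\qquad\text{for all }s\ge0.
\label{eq:class}
\end{equation}
Close calls are averaged over contexts, while the envelope applies in each context.

Fix $s_*$ with $H(s_*)=M^{-2}$. For a threshold $\tau>0$, divide the error sizes in $(\tau,s_*]$ into finitely many \emph{bands}
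\[
J_j=\bigl\{s\in(\tau,s_*]:\ 2^{j-1}<H(s)/s\le2^j\bigr\},\qquad j\in\mathbb Z,
\]
and put $T_j(t)=\Pp(Z>t,\ Z\in J_j)$. With $\|\cdot\|$ the $L^2$ norm for Lebesgue measure, here on $(0,\infty)$, define
\[
S(\tau)=\sum_j2^{j/2}\|T_j\|,\qquad
L(\tau)=\E\bigl[\min\{1,MH(Z)\};\ Z>\max\{\tau,s_*\}\bigr].
\]

\begin{theorem}[Worst-case flip probability]
\label{thm:worst}
For every $M\ge2$, every near-tie profile $H$, and every error envelope $Z$,
\begin{equation}
2^{-16}\,\Phi\le W_M(H,Z)\le61\,\Phi,\qquad\text{where}\quad
\Phi=\inf_{\tau>0}\bigl\{H(\tau)+S(\tau)+L(\tau)\bigr\}.
\label{eq:worst}
\end{equation}
The lower bound needs only one context, with errors that are a deterministic function of the exact distance.
\end{theorem}

The proof is in Appendix~\ref{app:worst}. To read the formula, note that Minkowski's integral inequality gives $\|T_j\|\le\E[\sqrt Z;\,Z\in J_j]$, and therefore
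\begin{equation}
S(\tau)\le\sqrt2\,\E\bigl[\sqrt{H(Z)};\ \tau<Z\le s_*\bigr].
\label{eq:simple}
\end{equation}
An error $Z>\tau$ thus has weight at most of order $\sqrt{H(Z)}$ while $H(Z)\le M^{-2}$. Its weight is $MH(Z)$ between $M^{-2}$ and $M^{-1}$. Only above $M^{-1}$ does it have the full weight that~\eqref{eq:xc} assigns. The bands refine~\eqref{eq:simple} because close calls created at one scale also count against $H$ at other scales.

\subsection{Rates under a Moment Bound}

\begin{corollary}[Optimal rate]
\label{cor:rate}
Let $0<\beta\le1$, $p>\beta$, and $0<r\le1$. Over $M$-candidate populations with $\Pp(\Gamma\le s)\le s^\beta$ for all $s\ge0$ and $\E[|R|^p\mid\omega]\le r^p$,
\begin{equation}
\sup\Pp(\flip)\asymp\min\Bigl\{r^{\frac{\beta p}{\beta+p}},\ \ r^{\frac{2\beta p}{\beta+2p}}+M^{\beta/p}r^\beta\Bigr\},
\label{eq:rate}
\end{equation}
with constants that depend only on $\beta$ and $p$.
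\end{corollary}

Under these hypotheses, the close-call bound yields the first term of the minimum. As $r\to0$, that term has the right order only if $M$ is at least of the order of its reciprocal. For $\beta=1$, $p=2$, and fixed $M$, the rate improves from $r^{2/3}$ to $r^{4/5}$.

This loss is present in~\eqref{eq:xc} even when its one-sided form is evaluated with exact probabilities. Take $M=2$ and uniform distances on $[0,1]$. Independently of the distance, let $\xi=r^{2/3}$ with probability $r^{2/3}$ and $\xi=0$ otherwise. Then $\E R^2\le2r^2$, while~\eqref{eq:xc} is at least of order $r^{2/3}$ for every $\tau$.

\subsection{Where the Improvement Stops}
\label{sec:limits}

Three facts describe the limits of these results. Appendix~\ref{app:limits} proves them.

\noindent\emph{Sub-Gaussian tails.}\quad
For every $M$ and $0<\beta\le1$, the rate $r^\beta[\log(1/r)]^{\beta/2}$ of Xiao and Cao is attained by an $M$-candidate population. Removing the logarithm needs a further hypothesis, such as that of Corollary~\ref{cor:nolog}.

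\noindent\emph{Pooled envelopes.}\quad
If the error condition in~\eqref{eq:class} is imposed only after averaging over contexts, the close-call bound is sharp within a factor of 32. A code can then place all of its errors on the queries that have the close calls.

\noindent\emph{Shape of the profile.}\quad
For $M=2$, bounded distances, and no exact ties, every close-call function lies within a factor of three of a near-tie profile. For larger $M$, the shape condition is a restriction, and only Theorem~\ref{thm:sqrt} is free of it. However, every $M$-candidate population has $\liminf_{s\downarrow0}\Pp(\Gamma\le s)/s>0$. Exponents $\beta>1$, such as the values near 1.5 fitted by Xiao and Cao, can therefore hold in this model only away from zero.

% ============================================================
\section{Practical Guidance}
\label{sec:guidance}

Three additions to a decision-level audit follow from the bounds.
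\begin{enumerate}
\setlength{\itemsep}{2pt}
\item \textbf{Record errors by query.} Once margins and errors are both pooled over queries, their two profiles support no improvement beyond a constant.
\item \textbf{Compute the load.} The constants in Theorem~\ref{thm:sqrt} are not optimized. At $M=32$, its weight falls below one only for close-call probabilities below about $10^{-3}$. The explicit load~\eqref{eq:G} is never larger and depends only on exact distances.
\item \textbf{Use the semidefinite bound for logged workloads.} For a deterministic code, Theorem~\ref{thm:sdp} applies to any finite list of comparisons with positive margins, including those generated by the search itself.
\end{enumerate}

% ============================================================
\section{Related Work}
\label{sec:related}

\noindent\emph{Quantization and decisions.}\quad
The comparison-level framework, the nearest-vs-rest protocol, and the bound~\eqref{eq:xc} are due to \citet{xiao2026}. They use shared endpoints to explain the variance of one comparison error. We use distances shared between comparisons to restrict where errors can fall. \citet{zhou2026} characterize, through the score gap, when a uniformly bounded perturbation can change the top result. \citet{shewale2026} model flips of quantized reward models with Gaussian noise that is independent of the margin. RaBitQ \citep{gao2024} controls the error for fixed vectors by randomizing the code. Our bounds also apply to deterministic codes whose errors depend on the margins.

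\noindent\emph{Bounds with given marginals.}\quad
Optimized over $\tau$, and apart from the treatment of ties,~\eqref{eq:xc} is the bound of \citet{makarov1982} and \citet{ruschendorf1982} for a difference of two random variables. \citet{frank1987} and \citet{zhang2024} discuss its sharpness. Theorem~\ref{thm:worst} treats the corresponding extremal problem when both variables come from the same sampled candidates.

\noindent\emph{Margin conditions in ranking.}\quad
The thresholding argument behind the exponent $\beta p/(\beta+p)$ is standard for plug-in classifiers \citep{audibert2007}. \citet{clemencon2008}, \citet{clemencon2011}, and \citet{agarwal2014} obtain fast ranking rates under low-noise conditions that hold around every score value. For random pairs, such a condition is a uniform load bound, and that case of Corollary~\ref{cor:nolog} is close to their arguments. Theorems~\ref{thm:sqrt} and~\ref{thm:worst} use only the near-tie probability averaged over pairs. \citet{lei2023} use an averaged condition of this kind to study learning rates for general pairwise rules.

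\noindent\emph{Techniques.}\quad
Detours and loads adapt the canonical-path and flow methods for Markov chains \citep{diaconis1991,sinclair1992}. Theorem~\ref{thm:sdp} combines two standard tools, semidefinite duality for moment problems \citep{bertsimas2005} and Gaussian rounding. The bands follow the discretization of quasi-concave functions used in the theory of function spaces \citep{gogatishvili2003}.

% ============================================================
\section{Conclusion}
\label{sec:conclusion}

Comparison errors are tied together by the distances they share. The detour bound uses these relations and reduces to the close-call bound when its two thresholds coincide. For nearest-vs-rest comparisons, it leads to the order of the worst flip probability, uniformly in the number of candidates. For arbitrary finite workloads, the worst case at a given mean squared error is determined up to a logarithm.

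\noindent\emph{Open directions.}\quad
We do not know the best constants in Theorem~\ref{thm:worst}, its form for large $M$ without the shape condition, or whether the logarithm in Theorem~\ref{thm:sdp} is necessary.

\appendix

% ============================================================
\section{Proofs for Section~\ref{sec:sampled}}
\label{app:sampled}

We route each comparison through one auxiliary candidate from the same context and bound the resulting load. The context $\omega$ is fixed throughout.

\subsection{Quantile Coordinates}

Give each candidate a uniform \emph{position} $u\in(0,1)$ such that its distance is $d(u)$ for a nondecreasing function $d$. Within an atom of the distance law the position is random, which breaks ties. Given the positions, the errors are independent, and the law of each depends only on its own position.

The positions $u<v$ of the comparison have joint density $\lambda(u)=M(1-u)^{M-2}$. Indeed, there are $M$ choices of the nearest candidate, and the $M-2$ candidates outside the comparison must lie above $u$. Define
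\[
\pi(u,v)=\lambda(\min\{u,v\})=\max\{\lambda(u),\lambda(v)\},\qquad w(u)=\int_0^1\pi(u,v)\,dv.
\]
The integral $\int_Aw$ is the expected number of endpoints of the comparison that lie in $A$. The function $w$ is nonincreasing. Since $\int_0^1\lambda=M/(M-1)\in[1,2]$,
\begin{equation}
\sqrt\lambda\le\max\{1,\lambda\}\le w\le\lambda+2.
\label{eq:w}
\end{equation}
Let $m$ be the measure on $(0,1)$ with density $\sqrt\lambda$. Because $\sqrt{\lambda(u)\lambda(v)}\le\pi(u,v)$,
\begin{equation}
(m\otimes m)\{(u,v):|d(u)-d(v)|\le s\}\le2H_\omega(s).
\label{eq:mm}
\end{equation}
For an interval $I$ with endpoints $a\le b$, let $\pi_I=\int_a^b\lambda(t)(b-t)\,dt$ be the probability that both positions lie in $I$. The same inequality gives $m(I)^2\le2\pi_I$.

Finally, put $Q_\omega(s)=\sup_xm\{u:|d(u)-x|\le s\}$. Each set in this supremum is the union of two disjoint intervals $I,I'$, on each of which $d$ varies by at most $s$. Hence $\pi_I+\pi_{I'}\le H_\omega(s)$, and
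\begin{equation}
Q_\omega(s)\le2\sqrt{H_\omega(s)}.
\label{eq:Q}
\end{equation}

\subsection{The Detour and Its Load}

Given a comparison at positions $u<v$, draw a position $z$ with density $\pi(v,z)/w(v)$, and draw its error from the conditional law at $z$. The pairs $\{u,z\}$ and $\{v,z\}$ form a detour of length two.

Consider the legs that come from comparisons with $\Gamma\le s$. Those with their original endpoint at $u$ and their new endpoint at $z$ have intensity
\[
\int_{v>u,\ d(v)-d(u)\le s}\lambda(u)\frac{\pi(v,z)}{w(v)}\,dv
+\int_{v<u,\ d(u)-d(v)\le s}\lambda(v)\frac{\pi(u,z)}{w(u)}\,dv.
\]
Since $\pi(v,z)\le\pi(u,z)$ for $v>u$, this is at most $\pi(u,z)G(u,s)$, with $G$ defined below. Either endpoint of a leg can be the original one. Given their positions, the errors of a leg have the same law as in the population. A load bound is therefore
\begin{equation}
\kappa(\{u,z\},s)=G(u,s)+G(z,s),\qquad
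G(u,s)=\int_{|d(v)-d(u)|\le s}\frac{\lambda(\min\{u,v\})}{w(\max\{u,v\})}\,dv.
\label{eq:G}
\end{equation}
It is nondecreasing and right-continuous in $s$. The integrand is at most $M$, so $\kappa$ is bounded, and $\kappa\le4MDs$ when the distances have density at most $D$.

\subsection{Proof of Theorem~\ref{thm:sqrt}}

Split the domain of integration in $G(u,s)$ at $u$ into two intervals $I,I'$. As before, $\pi_I+\pi_{I'}\le H_\omega(s)$. If $I$ has endpoints $a\le b$ and length $\ell$, it contributes at most $\ell\lambda(a)/w(b)$.

Put $n=M-2$, so that $\lambda'(t)=-n\lambda(t)/(1-t)$. Then
\[
B:=\ell\lambda(a)-\int_a^b\lambda=\int_a^b|\lambda'(t)|(b-t)\,dt=n\int_a^b\lambda(t)\frac{b-t}{1-t}\,dt.
\]
For $t\le1/2$ we use $1/(1-t)\le2$. For $t>1/2$ we use $b-t\le1-t$ and $n^2\lambda(t)\le n^2(n+2)2^{-n}\le6$, where the maximum is at $n=4$. This gives $B\le2n\pi_I+\sqrt6\,m(I)$.

By convexity, $\int_a^b\lambda\le\ell[\lambda(a)+\lambda(b)]/2$, so $\ell\lambda(a)\le\ell\lambda(b)+2B$. Dividing by $w(b)$ and using~\eqref{eq:w},
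\[
\frac{\ell\lambda(a)}{w(b)}\le\ell\sqrt{\lambda(b)}+2B\le(1+2\sqrt6)\,m(I)+4n\pi_I\le6\,m(I)+4M\pi_I.
\]
Adding the two intervals and the two endpoints of a leg yields
\begin{equation}
\kappa(f,s)\le12\,Q_\omega(s)+8MH_\omega(s).
\label{eq:kappa}
\end{equation}
Theorem~\ref{thm:detour} and~\eqref{eq:Q} now give~\eqref{eq:sqrt}. For $M=2$ we have $\lambda=w=2$ and $\pi_I=|I|^2$. Hence $G(u,s)=|I|+|I'|\le\sqrt{2H_\omega(s)}$ and $\kappa\le\sqrt{8H_\omega(s)}$.\qed

% ============================================================
\section{Proofs for Section~\ref{sec:worst}}
\label{app:worst}

The upper bound applies the Cauchy--Schwarz inequality within each band, and the lower bound uses one construction for $L$ and another for $S$.

Each nonempty band $J_j$ is an interval. By continuity, its endpoints $0<t_-\le t_+$ satisfy
\begin{equation}
H(t_-)\le2^jt_-,\qquad2^jt_+\le2H(t_+)\le2M^{-2}.
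\label{eq:band}
\end{equation}

\subsection{The Upper Bound in Theorem~\ref{thm:worst}}

Fix $\tau>0$, and choose $s_M>s_*$ with $H(s_M)=1/M$. If $\tau\ge s_M$, Theorem~\ref{thm:detour} with $\sigma=\tau$ gives $\Pp(\flip)\le H(\tau)+\Pp(Z>\tau)=H(\tau)+L(\tau)$.

Otherwise, apply Theorem~\ref{thm:detour} with thresholds $2\tau$ and $2s_M$, and bound the load by~\eqref{eq:kappa}. Given $\omega$, the middle integrand is then a nondecreasing function of $|R|$, so~\eqref{eq:class} allows us to replace $|R|$ by a copy of $Z$ independent of $\omega$. Write $\bar Q(s)=\E Q_\omega(s)$ and $\tilde Z=\min\{Z,s_M\}$. Using $H(2s)\le2H(s)$,
\begin{equation}
\Pp(\flip)\le2H(\tau)+\Pp(Z>s_M)+\E\bigl[12\,\bar Q(2\tilde Z)+16MH(\tilde Z);\ Z>\tau\bigr].
\label{eq:upper}
\end{equation}

\noindent\emph{Errors above $s_*$.}\quad
We have $\Pp(Z>s_M)\le L(\tau)$ and $MH(\tilde Z)=\min\{1,MH(Z)\}$. When $Z>s_*$, \eqref{eq:Q} and Jensen's inequality give $\bar Q(2\tilde Z)\le2\sqrt{2H(\tilde Z)}\le2\sqrt2\,MH(\tilde Z)$. These errors contribute at most $50L(\tau)$ to the expectation in~\eqref{eq:upper}.

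\noindent\emph{Errors in a band.}\quad
On $J_j$ we have $\tilde Z=Z$. By the Cauchy--Schwarz inequality and~\eqref{eq:band},
\[
M\,\E[H(Z);\,Z\in J_j]\le M2^j\int_0^{t_+}T_j\le M2^j\sqrt{t_+}\,\|T_j\|\le\sqrt2\cdot2^{j/2}\|T_j\|.
\]
For the other term, fix $\omega$ and put $\psi(x)=m\{u:|d(u)-x|\le t_-/2\}/t_-$ for real $x$. By Fubini's theorem and~\eqref{eq:mm},
\[
\|\psi\|^2=t_-^{-2}\iint\bigl(t_--|d(u)-d(v)|\bigr)_+\,m(du)\,m(dv)\le2H_\omega(t_-)/t_-.
\]
For $z\ge t_-$, the mass $m\{|d-x|\le2z\}$ is at most the integral of $\psi$ over an interval of length $4z+t_-\le5z$. Thus $Q_\omega(2z)\le\int_0^{5z}\psi^*$, where $\psi^*$ is the nonincreasing rearrangement of $\psi$. It follows that
\[
\E[Q_\omega(2Z);\,Z\in J_j\mid\omega]\le\int_0^\infty\psi^*(t)\,T_j(t/5)\,dt\le\sqrt5\,\|\psi\|\,\|T_j\|.
\]
Averaging over $\omega$, Jensen's inequality and~\eqref{eq:band} give $\E[\bar Q(2Z);\,Z\in J_j]\le\sqrt{10}\cdot2^{j/2}\|T_j\|$.

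Since $12\sqrt{10}+16\sqrt2<61$, we obtain $\Pp(\flip)\le2H(\tau)+61S(\tau)+51L(\tau)$.\qed

\subsection{The Lower Bound: Preparation}
\label{app:prep}

Write $W=W_M(H,Z)$. We prove
\begin{equation}
\inf_{\tau>0}\{H(\tau)+L(\tau)\}\le2^{11}W,\qquad\inf_{\tau>0}\{H(\tau)+S(\tau)\}\le2^{15}W.
\label{eq:two}
\end{equation}
Both $S$ and $L$ are nonincreasing. Taking the larger of two thresholds shows that $\Phi$ is at most the sum of these infima, so~\eqref{eq:two} gives $\Phi\le2^{16}W$.

\noindent\emph{Balanced thresholds.}\quad
Let $Y\ge0$ be a random variable, and let $g:[0,\infty)\to[0,1]$ be continuous, nondecreasing, and eventually equal to one. Put
\[
\tau=\inf\{s\ge0:\Pp(Y>s)\le g(s)\},\qquad\theta=g(\tau).
\]
Then $\Pp(Y>\tau)\le\theta\le\Pp(Y\ge\tau)$. Hence some measure $\nu$ of mass $\theta$ on $[\tau,\infty)$ is dominated by the law of $Y$ and agrees with it on $(\tau,\infty)$. We say that $(\tau,\theta,\nu)$ \emph{balances} $Y$ against $g$.

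\noindent\emph{Form of the constructions.}\quad
Each construction has one context and consists of a strictly increasing distance $d(u)$ and an error $\xi(u)\ge0$. A comparison $u<v$ flips if $\xi(v)=0$ and $d(v)-d(u)<\xi(u)$. Since the errors are nonnegative,
\begin{equation}
\Pp(|R|>s)\le\int_{\{\xi>s\}}w.
\label{eq:tail}
\end{equation}
We specify $d$, up to additive constants, on finitely many disjoint \emph{active intervals}. Elsewhere $d$ has slope $4s_1$, and it jumps by $s_1$ at the ends of each active interval. The error is zero unless specified.

For $s<s_1$, a comparison with $\Gamma\le s$ lies within one active interval or within one gap. The gaps contribute at most $(s/4s_1)\int_0^1\lambda\le s/(2s_1)\le H(s)/2$. For $s\ge s_1$ we have $H(s)=1$. The margin condition in~\eqref{eq:class} therefore holds whenever the comparisons within active intervals contribute at most $H(s)/2$.

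\subsection{The Lower Bound: Errors Above $s_*$}

Let $(\tau,\theta,\nu)$ balance $Z\one\{Z>s_*\}$ against $\max\{H,1/M\}$. Let $F$ be the least concave majorant of $F_0=\min\{1,H/\theta\}$. Since $F_0(t)\le(1+t/s)F_0(s)$ for all $s>0$ and $t\ge0$, we have $F_0\le F\le\min\{1,2F_0\}$. Thus $F$ is a continuous concave distribution function with $F(0)=0$, and it is subadditive.

For $z\ge\tau$, we have $F(z)\ge H(\tau)/\theta$. We also have $F(z)\ge\min\{1,MH(z)\}$. This is immediate if $\theta=1/M$, and otherwise $\theta=H(\tau)$ and $F(z)=1$. Consequently,
\begin{equation}
\int F\,d\nu\ge\max\{H(\tau),L(\tau)\},\qquad\text{and }F(z)\ge1/M\text{ for $\nu$-almost every }z>0.
\label{eq:F}
\end{equation}
If $\tau=0$, the formula for $L(\tau)$ still applies, and $L(0)$ is at least the first infimum in~\eqref{eq:two}.

\noindent\emph{Distances.}\quad
Define $\delta$ by $\delta^{M-1}=\theta/8$. Then $\delta\ge1/16$, because $\theta\ge1/M$ and $8M\le16^{M-1}$. Take one active interval, parametrized by $u=1-\delta+\delta x$ for $x\in(0,1)$, with distance $F^{-1}(x)$. In these coordinates, comparisons $x<x'$ have density $\delta^M\lambda(x)$. A margin at most $s$ requires $x'\le x+F(s)$. Such comparisons have probability at most $2\delta^MF(s)\le H(s)/2$.

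\noindent\emph{Errors.}\quad
Let $\xi$ have law $\nu/\theta$ under the uniform measure on $\{x\le1/(4M)\}$. By~\eqref{eq:tail} and~\eqref{eq:w},
\[
\Pp(|R|>s)\le\frac{\delta}{4M}\bigl(M\delta^{M-2}+2\bigr)\frac{\nu(s,\infty)}{\theta}
\le\Bigl(\frac1{32}+\frac12\Bigr)\nu(s,\infty)\le\Pp(Z>s).
\]

\noindent\emph{Flips.}\quad
A candidate with error $z>0$ flips against every $x'$ with $1/(4M)<x'<F(z)$. By~\eqref{eq:F}, these $x'$ fill an interval of length at least $3F(z)/4$. Also $\lambda(x)\ge3M/4$ for $x\le1/(4M)$. Hence
\[
\Pp(\flip)\ge\delta^M\cdot\frac{3M}{4}\cdot\frac1{4M}\cdot\frac{3}{4\theta}\int F\,d\nu
=\frac{9\delta}{512}\int F\,d\nu\ge2^{-10}\int F\,d\nu.
\]
Together with~\eqref{eq:F}, this proves the first inequality in~\eqref{eq:two}.

\subsection{The Lower Bound: Errors in the Bands}

Let $(\tau,\theta,\nu)$ balance $Z\one\{Z\le s_*\}$ against $\sqrt H$. If $\tau=0$, then $\Pp(0<Z\le s_*)=0$, so $S$ vanishes and there is nothing to prove. Otherwise $0<\tau\le s_*$ and $0<\theta\le1/M$.

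\noindent\emph{A target for the local mass.}\quad
For each band with $T_j\ne0$, define
\[
\varphi_j(t)=\frac{2^{j/2}}{\|T_j\|}\int_0^tT_j,\qquad\text{and put}\qquad
\varphi=\max\bigl\{\theta\one_{[\tau,\infty)},\ \max_j\varphi_j\bigr\}.
\]
The function $\varphi$ is nondecreasing, right-continuous, zero at zero, and constant beyond $s_*$. By Fubini's theorem, $\E[\varphi_j(Z);\,Z\in J_j]=2^{j/2}\|T_j\|$. Since $\nu$ agrees with the law of $Z$ on the bands and $\theta^2=H(\tau)$,
\begin{equation}
\int\varphi\,d\nu\ge\max\{H(\tau),S(\tau)\}.
\label{eq:phi}
\end{equation}
The Cauchy--Schwarz inequality and~\eqref{eq:band} give $\varphi_j^2\le2H(\sup J_j)$, so $\varphi\le\sqrt2/M$. Hardy's inequality states that $\int_0^\infty(t^{-1}\int_0^tf)^2dt\le4\int_0^\infty f^2$ for $f\ge0$ \citep[Theorem~327]{hardy1952}. It gives $\int_0^\infty\varphi_j(t)^2t^{-2}dt\le4\cdot2^j$.

Fix $s>0$, and let $j_0$ be the integer with $2^{j_0-1}<H(s)/s\le2^{j_0}$. Every band with $j>j_0$ lies below $s$, so $\varphi_j^2\le2H(s)$ for these bands. Therefore
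\begin{equation}
s\int_s^\infty\frac{\varphi(t)^2}{t^2}\,dt
\le H(\tau)\min\{1,s/\tau\}+2H(s)+4s\sum_{j\le j_0}2^j\le(1+2+16)H(s).
\label{eq:energy}
\end{equation}
For each integer $i\ge0$ with $h_i:=2^i\theta\le\max\varphi$, put $t_i=\min\{t:\varphi(t)\ge h_i\}>0$. Summing geometric series gives $\sum_ih_i\le2\sqrt2/M$ and $\sum_{i:t_i\le t}h_i^2\le\frac43\varphi(t)^2$. By~\eqref{eq:energy},
\begin{equation}
\sum_ih_i^2\min\{1,s/t_i\}=s\int_s^\infty\sum_{i:t_i\le t}h_i^2\,\frac{dt}{t^2}\le26H(s).
\label{eq:clusters}
\end{equation}

\noindent\emph{Distances.}\quad
Define $\delta$ by $\delta^{M-1}=1/M$, so that $1/2\le\delta<1$. On the interval $[1-\delta,\,1-\delta+\delta/(4M)]$ we have $3/(4\delta)\le\lambda\le1/\delta$. Hence $3/4\le\lambda\le2$ and $w\le4$ there. This interval has length at least $1/(8M)$, so it holds disjoint active intervals $I_i$ of lengths $h_i/32$. Let $d$ increase linearly by $t_i$ across $I_i$. By~\eqref{eq:clusters}, comparisons within active intervals with margin at most $s$ have probability at most
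\[
\sum_i2(h_i/32)^2\min\{1,s/t_i\}\le H(s)/2.
\]

\noindent\emph{Errors.}\quad
Let $\nu_i$ be the restriction of $\nu$ to $\{h_i\le\varphi<2h_i\}$, and let $|\nu_i|$ be its mass. These measures sum to $\nu$, and $|\nu_i|\le\theta\le h_i$. The initial segment of $I_i$ of length $|\nu_i|/64$ thus lies in the lower half of $I_i$. On this segment, choose $\xi$ to map Lebesgue measure to $\nu_i/64$. By~\eqref{eq:tail}, $\Pp(|R|>s)\le\nu(s,\infty)/16\le\Pp(Z>s)$.

\noindent\emph{Flips.}\quad
Almost every point of this segment has $\xi\ge t_i$, so it flips against the upper half of $I_i$. Hence
\[
\Pp(\flip)\ge\frac34\sum_i\frac{|\nu_i|}{64}\cdot\frac{h_i}{64}\ge2^{-14}\int\varphi\,d\nu.
\]
Together with~\eqref{eq:phi}, this proves the second inequality in~\eqref{eq:two} and completes the proof of Theorem~\ref{thm:worst}.\qed

\subsection{Proof of Corollary~\ref{cor:rate}}

Take $H(s)=\min\{1,s^\beta\}$ and put $\chi(x)=\min\{1,\max\{\sqrt x,Mx\}\}$. First suppose that $Z$ equals $s\in(0,1]$ with probability $t$ and is zero otherwise, and write $x=s^\beta$. A threshold $\tau\ge s$ has $H(\tau)\ge x$. A threshold $\tau<s$ has $S(\tau)\ge t\sqrt x$ if $s\le s_*$, and $L(\tau)=t\min\{1,Mx\}$ otherwise. Hence
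\begin{equation}
\Phi\ge\min\{x,\ t\chi(x)\}.
\label{eq:twopoint}
\end{equation}
Now let $t(x)=r^px^{-p/\beta}$. The equation $x=t(x)\chi(x)$ is solved by
\[
x=\min\Bigl\{r^{\beta p/(\beta+p)},\ \max\bigl\{r^{2\beta p/(\beta+2p)},\,M^{\beta/p}r^\beta\bigr\}\Bigr\}\in[r^\beta,1].
\]
The two-point envelope with $s=x^{1/\beta}$ and $t=t(x)\le1$ has $\E Z^p=r^p$. Theorem~\ref{thm:worst} and~\eqref{eq:twopoint} give the lower bound $2^{-16}x$.

For the upper bound, Markov's inequality gives the envelope $\Pp(Z>s)=\min\{1,(r/s)^p\}$. At $\tau=x^{1/\beta}\ge r$ and for $0\le\gamma<p$, we have $\E[Z^\gamma;\,Z>\tau]=\frac{p}{p-\gamma}\,t(x)\,\tau^\gamma$. Using this with $\gamma\in\{0,\beta/2,\beta\}$ in~\eqref{eq:simple} and in the definition of $L$ gives $S(\tau)+L(\tau)=O(t(x)\chi(x))=O(x)$. Since $H(\tau)=x$, we conclude that $\Phi=O(x)$.\qed

\subsection{The Three Limits}
\label{app:limits}

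\noindent\emph{Sub-Gaussian tails.}\quad
In~\eqref{eq:twopoint}, take $s=r\sqrt{(\beta/2)\ln(1/r)}$ and $t=\exp(-s^2/2r^2)=r^{\beta/4}$. This envelope satisfies $\Pp(Z\ge z)\le\exp(-z^2/2r^2)$. For small $r$ we have $t\ge\sqrt x$, so $\Phi\ge s^\beta$. Theorem~\ref{thm:worst} gives a flip probability of order at least $r^\beta[\log(1/r)]^{\beta/2}$.

\noindent\emph{Pooled envelopes.}\quad
Let $(\tau,\theta,\nu)$ balance $Z$ against $H$. Thresholds decreasing to $\tau$ in~\eqref{eq:xc} give $\Pp(\flip)\le2\theta$, so assume $\theta>0$. With probability $\theta/4$, use the context $d(u)=\tau u$, $\xi(u)=\tau\one\{u<1/2\}$. Otherwise use $d(u)=4s_1u$, $\xi=0$. For $s<s_1$,
\[
\Pp(\Gamma\le s)\le\frac\theta2\min\{1,s/\tau\}+\frac{s}{2s_1}\le H(s).
\]
For every $s\ge0$, $\Pp(|R|>s)\le\theta\one\{s<\tau\}\le\Pp(Z>s)$. In the first context, every comparison with $u<1/2<v$ flips, and this event has probability $\frac12\int_0^{1/2}\lambda\ge1/4$. Thus $\Pp(\flip)\ge\theta/16$.

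\noindent\emph{Shape of the profile.}\quad
Write $H_0(s)=\Pp(\Gamma\le s)$. For i.i.d.\ real $X,X'$ and $b>a>0$, \citet{alon1995} prove
\[
\Pp(|X-X'|\le b)\le(2\lceil b/a\rceil-1)\,\Pp(|X-X'|\le a).
\]
For $M=2$, averaging over contexts gives $H_0(b)\le3(b/a)H_0(a)$. Then $H(s)=\sup_{t>0}\min\{1,s/t\}H_0(t)$ lies between $H_0$ and $3H_0$, and it is a near-tie profile under the stated conditions. For general $M$, choose $b$ with $\E[m\{|d|\le b\}^2]>0$ and split $[-b,b]$ into $\lceil2b/s\rceil$ cells of width at most $s$. The Cauchy--Schwarz inequality and~\eqref{eq:mm} give $2H_0(s)\ge\E[m\{|d|\le b\}^2]/\lceil2b/s\rceil$, so $\liminf_{s\downarrow0}H_0(s)/s>0$.

\end{document}
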